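# Sparse Generation of Order Statistics and Binary Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator of order statistics (OS) turns independent seeds into a sorted vector. In Schucany's and Sukhatme's representations, a typical output depends on half of the seeds. We ask how few seeds each output can depend on, and answer exactly. A Lipschitz generator of $d$ uniform OS whose $r$-th output reads at most $k_r$ seeds exists if and only if some binary search tree stores every key $r$ at depth at most $k_r$. The optimal worst case is therefore $\lceil\log_2(d+1)\rceil$ seeds. The same criterion governs closed-form samplers, including discontinuous ones. For Hölder exponent $1/q$ it holds with $q$ keys per node. Reading seeds adaptively gains at most a factor of two. Approximation gains more: for all $N$ OS, with a polynomial Lipschitz constant and expected error $N^{-1/2-\gamma}$ per coordinate, $0<\gamma<1/2$, the optimum is $\Theta(\ln N/\ln\ln N)$.

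## 1 Introduction

Pachebat [2025] builds neural generators of OS from the representations of Schucany [1972] and Sukhatme [1937], and compares them by the number of neurons they need. The two constructions share a feature that this count does not see. Both are sequential, so the last output depends on every seed. Sorting is denser still, since every output depends on every seed.

This raises a question: **how much dependence on shared noise does sortedness force?** The answer says how sparsely a generator can be wired to its latent vector. It also says how many seeds must be consulted to evaluate one rank of a simulated scenario consistently with all other ranks.

Sampling the median first and recursing on both sides gives a logarithmic count. A general generator has much more freedom. It may use any number of seeds, choose their laws, and mix them nonlinearly, with no seed corresponding to any particular OS. We show that this freedom saves nothing for exact generation, and that it does help for approximate generation.

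**Contributions.** (i) A characterization, by search trees, of all achievable vectors of dependence counts; (ii) a lower bound for generators that read seeds adaptively, tight within a factor of two; (iii) matching upper and lower bounds for approximate generation, the upper bound being attained by a ReLU network with one hidden layer.

## 2 Background

Let $U_{1:N}\le\dots\le U_{N:N}$ be the OS of $N$ i.i.d. uniforms on $[0,1]$. Fix ranks $n_1<\dots<n_d$. The target is

$$X=(U_{n_1:N},\dots,U_{n_d:N}),\qquad\text{with support }\ \Delta_d=\{0\le x_1\le\dots\le x_d\le1\}.$$

This covers the full vector ($d=N$) and the $d$ largest components. We write $|\cdot|$ for the sup norm of a vector and for the size of a set.

**Generators.** The seeds $Z=(Z_1,\dots,Z_m)$ are independent real variables, and $\Omega$ is the product of their supports. A map $G$ is an *exact generator* if $G(Z)$ has the law of $X$. Output $r$ *reads* $S_r\subset\{1,\dots,m\}$ if $G_r(z)$ depends only on $z_{S_r}$. The number of seeds and their laws are free.

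**Regularity.** A space-filling curve can encode all of $X$ in one seed, so some regularity is needed. We use two classes.

- For an integer $q\ge1$, the generator is *$q$-regular* if the seeds have finite moments of all orders and, for some constant $A$ and all $R\ge1$,
$$|G(z)-G(z')|\le AR^A|z-z'|^{1/q}\qquad(z,z'\in\Omega,\ |z|,|z'|\le R).\tag{1}$$
Networks with Lipschitz or polynomial activations, fed with Gaussian, uniform or exponential noise, are 1-regular.
- The generator is *tame* if its seeds are uniform on $(0,1)$ and $G$ is definable in an o-minimal expansion of the real field. This includes every finite formula built from arithmetic, roots, $\exp$, $\ln$ and comparisons [Wilkie, 1996]. Continuity is not required.

Sorting and the two classical samplers are tame.

**Search trees.** A *$q$-search tree* on a nonempty integer interval $I$ has a root holding between $1$ and $q$ elements of $I$, called keys. Its subtrees are $q$-search trees on the maximal intervals that remain. Keys in the root have depth $1$. For $q=1$ these are the binary search trees.

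Every such tree gives an exact generator: draw each key conditionally on those above it (Algorithm 1). Schucany's and Sukhatme's samplers are the two monotone paths, rooted at the maximum and at the minimum respectively.

## 3 Theory

All proofs are in Appendix C.

**Theorem 1 (Exact generators).** *Let $q\ge1$ and $k_1,\dots,k_d$ be integers. The following are equivalent.*

1. *There is a $q$-regular exact generator with $|S_r|\le k_r$ for every $r$.*
2. *There is a $q$-search tree on $\{1,\dots,d\}$ with $\operatorname{depth}(r)\le k_r$ for every $r$.*

*For $q=1$, the equivalence also holds with "tame" in place of "$q$-regular".*

**Corollary 1 (Optimal counts).** *Among $q$-regular exact generators,*

$$\min_G\max_r|S_r|=\lceil\log_{q+1}(d+1)\rceil.\tag{2}$$

*Among 1-regular or tame exact generators, with $h=\lceil\log_2(d+1)\rceil$,*

$$\min_G\sum_r|S_r|=(d+1)h-2^h+1.\tag{3}$$

*In these two classes, the coordinatewise minimal achievable vectors $(k_r)$ are exactly the $\frac1{d+1}\binom{2d}{d}$ depth vectors of binary search trees.*

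If rank $r$ is requested with probability $p_r$, minimizing $\sum_rp_r|S_r|$ over all such generators is thus the optimal search tree problem. Knuth [1971] solves it in $\mathcal O(d^2)$ time.

Next, let an output decide which seed to read from the values it has already seen. We allow even more. Call $S$ a *certificate* for output $r$ at $z$ if $G_r(z')=G_r(z)$ for every $z'\in\Omega$ that agrees with $z$ on $S$. The seeds read by any adaptive procedure form a certificate.

**Theorem 2 (Adaptive reading).** *Let $G$ be a Lipschitz exact generator with bounded seeds. There are $z\in\Omega$ and $r$ such that every certificate for output $r$ at $z$ has size at least $1+\frac12\lfloor\log_2d\rfloor$.*

A balanced tree achieves $1+\lfloor\log_2d\rfloor$ in this class.

Finally, take $d=N$ and allow an error, measured as in Pachebat [2025]. Consider $L$-Lipschitz maps of independent seeds with $\mathbb EZ_i^2\le1$ that can be coupled to the OS so that

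$$\mathbb E\,|G_r(Z)-U_{r:N}|\le\varepsilon\qquad(1\le r\le N).\tag{4}$$

Let $k^*(N,\varepsilon,L)$ be the least value of $\max_r|S_r|$ among them. A constant map achieves $\varepsilon=N^{-1/2}$, so only smaller errors are of interest.

**Theorem 3 (Approximate generators).** *Fix $0<\gamma<1/2$ and $\beta\ge2$. As $N\to\infty$,*

$$k^*(N,N^{-1/2-\gamma},N^\beta)=\Theta\Big(\frac{\ln N}{\ln\ln N}\Big).\tag{5}$$

*The upper bound is attained, with error $\mathcal O(\ln N/N)$, by a ReLU network with one hidden layer and uniform seeds.*

**Discussion and intuition.** Suppose that a run of consecutive outputs is nearly tied. Sortedness then forces their common value to be determined by the seeds that *all* of them read. A target with full support has near ties on any $p$ disjoint runs, at $p$ freely varying positions. These runs must therefore have at least $p$ such seeds between them. This condition resembles Hall's condition for matchings, and a greedy argument extracts a search tree from it.

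An approximate generator may ignore these rare events. Our construction expands the fluctuations in a redundant system, in which each coefficient needs only $\mathcal O(\ln\ln N)$ bits. One seed can then serve many levels of the tree.

The freedom to choose the seed laws matters in Theorem 1. If $G$ is exact and $L$-Lipschitz in *uniform* seeds, then $G_r$ vanishes somewhere on the closed cube. Hence $\mathbb P(X_r\le\delta)\ge(\delta/L)^{|S_r|}$ for small $\delta$. This probability is $\mathcal O(\delta^{n_r})$, so $|S_r|\ge n_r$. Singular maps such as $u^{1/n}$ are therefore unavoidable for sparse exact generation from uniforms.

## 4 Numerical Values

We train no models. Table 1 evaluates Corollary 1 for the $d$ largest of $N=1000$ uniforms, the family of targets in the experiments of Pachebat [2025].

| $d$ | Schucany, maximum | Optimal maximum | Schucany, total | Optimal total |
|---|---|---|---|---|
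| 5 | 5 | 3 | 15 | 11 |
| 10 | 10 | 4 | 55 | 29 |
| 20 | 20 | 5 | 210 | 74 |
| 50 | 50 | 6 | 1,275 | 243 |
| 1000 | 1000 | 10 | 500,500 | 8,987 |

Table 1: Maximum and sum of the counts $|S_r|$. The optima range over all 1-regular or tame exact generators.

## 5 Discussion

**Related work.** Algorithm 1 is classical. Generating selected OS from Beta variables appears in Ramberg and Tadikamalla [1978] and Devroye [1986, Ch. V], and bisection is the analogue of Lévy's construction of Brownian motion. The new part of Theorem 1 is the converse.

The locality of discrete samplers was studied by Viola [2012]; see Alekseev et al. [2025] for recent results on permutations. The closest result we know is that of Viola [2023]. Sampling the prefix sums of $N$ random bits from words of $\mathcal O(\ln N)$ bits requires $\Omega(\ln N/\ln\ln N)$ probes, even adaptively and approximately. The lower bound in Theorem 3 is a continuous, nonadaptive counterpart, proved by the standard device of conditioning on the kernel of a sunflower. Theorems 1 and 2 are of a different kind. They have no word size, do not weaken as the Lipschitz constant grows, and reach the order $\ln N$. By Theorem 3, that order fails in the approximate regime considered there.

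The counting step of Theorem 2 is the bit-reversal argument of Wilber [1989] and Pătraşcu and Demaine [2006]. Measuring shared information by the number of real variables goes back at least to Abelson [1980]. The upper bound in Theorem 3 combines the familiar one-third shift of dyadic grids with the smoothing of discrete Gaussians [Micciancio and Regev, 2007].

**Limitations.** Theorem 1 characterizes the sizes $|S_r|$, not the possible families of sets. For Hölder exponents that are not reciprocals of integers, it gives only the bounds at the neighboring values of $q$. Theorem 2 leaves a factor of two, and it concerns the worst seed value rather than the expected number of reads. The generator of Theorem 3 need not produce exactly sorted vectors. Nothing here addresses training.

**Conclusion and outlook.** Search trees describe every possible trade-off between the dependence counts of a regular exact generator, and the two classical representations are extreme cases. It remains open whether adaptive reading can improve on (2) at all.

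## A Algorithm

**Algorithm 1: Sampling OS along a search tree**

*Input:* a $q$-search tree on $\{1,\dots,d\}$.

1. Set $n_0=0$, $n_{d+1}=N+1$, $X_0=0$ and $X_{d+1}=1$.
2. Visit parents before children, and the keys of each node from left to right.
3. At key $r$, let $\ell<r<u$ be the nearest indices already set. Draw an independent $B_r\sim\mathrm{Beta}(n_r-n_\ell,\,n_u-n_r)$ and put $X_r=X_\ell+(X_u-X_\ell)B_r$.

*Output:* $(X_1,\dots,X_d)$.

## B Cited Results

**Fact 1** (van den Dries [1998], Chs. 3–4). *A definable set is Lebesgue null if and only if it has empty interior. Taking closures or images under definable maps does not increase dimension.*

**Fact 2** (Milne [1980]). *For every integer $q\ge1$ there is a $1/q$-Hölder surjection $[0,1]\to[0,1]^q$.*

**Fact 3** (Erdős and Rado [1960]). *Any family of more than $k!\,P^k$ distinct sets of size $k$ contains a sunflower with $P+1$ members, that is, $P+1$ sets whose pairwise intersections all equal one set, the kernel.*

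**Fact 4** (Csörgő and Révész [1978]). *There are absolute constants $c_1,c_2,c_3>0$ and, for each $N$, a coupling with a Brownian bridge $W$ such that, for $0\le x\le\sqrt N$,*

$$\mathbb P\Big(\max_r\big|U_{r:N}-\tfrac rN-N^{-1/2}W(\tfrac rN)\big|>\tfrac{c_1\ln N+x}{N}\Big)\le c_2e^{-c_3x}.$$

Taking $x$ to be a large multiple of $\ln N$ and applying Cauchy–Schwarz shows that each coordinate has expected error $\mathcal O(\ln N/N)$, uniformly in $r$.

## C Proofs

### C.1 Proof of Theorem 1

**From a tree to a generator.** Given the values already set in Algorithm 1, the sample points between $X_\ell$ and $X_u$ are the OS of $n_u-n_\ell-1$ independent uniforms on that interval. Step 3 therefore draws from the correct conditional law, and the algorithm is exact.

Each of $\ell,u$ is an endpoint or a key in the node of $r$ or in an ancestor. By induction, $X_r$ is a polynomial in the variables $B_i$ of these $\operatorname{depth}(r)$ nodes.

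For $q=1$, take the $B_i$ as seeds. The generator is Lipschitz on a compact set, hence 1-regular. A Beta cdf with integer parameters is a polynomial, so producing the $B_i$ from uniforms by inversion gives a semialgebraic, hence tame, generator.

For general $q$, let $H$ be the map of Fact 2. Give each node one seed, namely the least $H$-preimage of its vector of Beta variables, padded with zeros. These seeds are measurable, independent and bounded. The generator is a polynomial composed with copies of $H$, so it is $q$-regular.

**From a generator to a tree.** Let $G$ be exact. For a nonempty integer interval $C=[a,b]\subset\{1,\dots,d\}$, put

$$K(C)=S_a\cap S_{a+1}\cap\dots\cap S_b.$$

**Lemma 1.** *(i) If $Z'$ is obtained from $Z$ by independently resampling the seeds outside $K(C)$, then $G_a(Z)\le G_b(Z')$ almost surely.*

*(ii) If $G$ is continuous on $\Omega$, then $G_a(z)\le G_b(z')$ for all $z,z'\in\Omega$ that agree on $K(C)$.*

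*Proof.* For (ii), continuity implies that $G$ is sorted everywhere on $\Omega$. For $a\le i\le b$, let $w^i$ agree with $z$ on $S_a\cap\dots\cap S_i$ and with $z'$ elsewhere. Then $w^b=z'$, and $w^i$ agrees with $w^{i+1}$ on $S_{i+1}$. Hence

$$G_a(z)=G_a(w^a)\le G_{a+1}(w^a)=G_{a+1}(w^{a+1})\le\dots=G_b(w^b)=G_b(z').$$

For (i), use the same chain with $(Z,Z')$. Every $w^i$ has the law of $Z$, so $G(w^i)$ is almost surely sorted. ∎

**Lemma 2.** *Let $G$ be $q$-regular, or let $G$ be tame and $q=1$. Any disjoint nonempty intervals $C_1,\dots,C_p$ satisfy*

$$p\le q\,|K(C_1)\cup\dots\cup K(C_p)|.\tag{6}$$

*Proof.* Order the intervals $C_j=[a_j,b_j]$ from left to right. Let $K$ be the union in (6) and $s=|K|$. For $t\in\Delta_p$, choose $x(t)\in\Delta_d$ equal to $t_j$ on each $C_j$. For $0<\delta\le1$,

$$\mathbb P\big(|G(Z)-x(t)|\le\delta\big)\ge\delta^N.\tag{7}$$

Indeed, extend $x(t)$ to a sorted vector of length $N$. With probability at least $\delta^N$, the unsorted sample is within $\delta$ of that vector, and sorting is 1-Lipschitz in the sup norm.

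*Regular case.* Fix $\eta>0$ and put $R=\delta^{-\eta}$ and $L=AR^A$. All moments are finite, so $\mathbb P(|Z|>R)<\delta^N$ for small $\delta$. By (7), for each $t$ there is $z(t)\in\Omega$ with $|z(t)|\le R$ and $|G(z(t))-x(t)|\le\delta$.

The grid $T=\Delta_p\cap(4\delta\mathbb Z)^p$ has at least $(4\delta)^{-p}/p!$ points. Take distinct $t,t'\in T$. After exchanging them if necessary, $t_j\ge t'_j+4\delta$ for some $j$. Let $w$ agree with $z(t)$ on $K$ and with $z(t')$ elsewhere. Lemma 1(ii) and (1) give

$$t_j-\delta\le G_{a_j}(z(t))\le G_{b_j}(w)\le t'_j+\delta+L\,|z(t)_K-z(t')_K|^{1/q}.$$

The points $z(t)_K\in[-R,R]^s$ are therefore at mutual distance at least $(2\delta/L)^q$. By packing,

$$\frac{(4\delta)^{-p}}{p!}\le\Big(1+2R\big(\tfrac{L}{2\delta}\big)^q\Big)^s=\mathcal O\big(\delta^{-s(q+\eta(1+Aq))}\big).$$

Letting $\delta\to0$ and then $\eta\to0$ yields $p\le qs$.

*Tame case.* Let $\theta_j$ be the essential supremum of $G_{a_j}$ over the seeds outside $K(C_j)$, clipped to $[0,1]$. It is a function of $z_{K(C_j)}$. It is definable, because Fact 1 turns "positive measure" into "nonempty interior".

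In Lemma 1(i), $Z$ and $Z'$ are conditionally independent given their common seeds. It follows that

$$G_{a_j}(Z)\le\theta_j(Z)\le G_{b_j}(Z)\quad\text{almost surely.}$$

By (7), the closure of the image of $(\theta_1,\dots,\theta_p)$ contains $\Delta_p$. This is a definable map of $s$ variables, so $p\le s$ by Fact 1. ∎

The following lemma completes the proof of the theorem.

**Lemma 3.** *Let $(S_r)_{r\in I}$ be finite sets indexed by a nonempty integer interval. Suppose that (6) holds for every family of disjoint nonempty subintervals. Then some $q$-search tree on $I$ has $\operatorname{depth}(r)\le|S_r|$ for all $r$.*

*Proof.* We use induction on $|I|$. Applying (6) to $I$ alone gives a seed $\sigma\in K(I)$. Put $S'_r=S_r\setminus\{\sigma\}$. Call a subinterval *deficient* if it contains a family that violates (6) for the sets $S'_r$.

There cannot be $q+1$ disjoint deficient intervals. Otherwise, choose a violating family in each. If the $i$-th family has $p_i$ members and its union in (6), computed from $S'$, has size $s_i$, then $p_i\ge qs_i+1$. Combine these families. For the original sets, their union in (6) has size at most $1+\sum_is_i$, whereas

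$$\sum_ip_i\ge q\sum_is_i+q+1>q\Big(1+\sum_is_i\Big).$$

This contradicts the hypothesis.

Now scan $I$ from the left. Mark the last element of the shortest deficient prefix, discard that prefix, and repeat while a deficient prefix remains. At most $q$ elements are marked, and no maximal unmarked interval is deficient. If nothing was marked, mark any one element; the remaining intervals are again not deficient.

Place the marked elements in the root. They have depth $1\le|S_r|$. On each remaining interval, the induction hypothesis for $S'$ gives a subtree with depths at most $|S_r|-1$. Attach these subtrees to the root. ∎

### C.2 Proof of Corollary 1

A $q$-search tree of height $h$ holds at most $(q+1)^h-1$ keys, and splitting evenly accommodates any number of keys up to this bound. This gives (2).

A binary tree has at most $2^{j-1}$ keys at depth $j$. Its total depth is therefore least when every level but the last is full, which gives (3).

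Finally, suppose that the depth vector of a binary search tree $T$ is coordinatewise at most that of $T'$. The root of $T'$ has depth $1$ in $T$, so the roots coincide. By induction $T=T'$. Distinct trees thus have incomparable depth vectors, and they are counted by the Catalan number. ∎

### C.3 Proof of Theorem 2

Let $L$ be the Lipschitz constant and $n=\lfloor\log_2d\rfloor$. Keep the first $2^n$ outputs and index them by $0,\dots,2^n-1$. By compactness, $G(\Omega)=\Delta:=\Delta_{2^n}$.

For a tuple $\pi=(S_r)_r$, let $\Omega_\pi$ be the set of $z$ at which each $S_r$ is a certificate for output $r$. It is closed, by continuity of $G$. Suppose that the theorem fails. Then the finitely many compact sets $A_\pi=G(\Omega_\pi)$, over tuples with all $|S_r|<1+n/2$, cover $\Delta$.

**Choosing one tuple.** Let $F_j\subset\Delta$ consist of the vectors that are constant on each of the $2^j$ consecutive blocks of length $2^{n-j}$. Then $F_0\subset\dots\subset F_n=\Delta$ and $\dim F_j=2^j$.

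Starting from $O_{-1}=\Delta$, we construct decreasing relatively open sets $O_j\subset\Delta$ that meet $F_j$. The set $O_{j-1}\cap F_j$ is nonempty. Choose a point in it that avoids the boundaries in $F_j$ of all the sets $A_\pi\cap F_j$. This is possible because these boundaries are closed, nowhere dense and finite in number. For a small neighborhood $O_j$ of that point, every $A_\pi$ either misses $O_j$ or contains $O_j\cap F_j$.

Fix a member $A_\pi$ of the cover that meets $O_n$. It has nonempty relative interior in every $F_j$.

**Shared seeds.** Let $a<b$ and $z,z'\in\Omega_\pi$. Let $w$ agree with $z$ on $S_a$ and with $z'$ elsewhere. Let $w'$ agree with $z$ on $S_a\setminus S_b$ and with $z'$ elsewhere. Then $G_b(w')=G_b(z')$, and so

$$G_a(z)=G_a(w)\le G_b(w)\le G_b(z')+L\,|z_{S_a\cap S_b}-z'_{S_a\cap S_b}|.\tag{8}$$

The residue classes modulo $1,2,\dots,2^n$ form a binary tree whose leaves are the outputs. Consider a class modulo $2^i$, with $i<n$. Let $K$ be the set of seeds that occur in some $S_r$ in each of its two children.

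Every block of $F_{n-i-1}$ contains one index from each child. Apply (8) to these pairs, in both orders of $z$ and $z'$. For $z,z'\in\Omega_\pi$ with images in $F_{n-i-1}$, this gives

$$|G(z)-G(z')|\le L|z_K-z'_K|.$$

A relatively open part of $F_{n-i-1}$ is thus a Lipschitz image of a subset of $\mathbb R^{|K|}$. Hence $|K|\ge2^{n-i-1}$. Likewise, $G$ on $\Omega_\pi$ is a Lipschitz function of the seeds in $\bigcup_rS_r$, so this union has at least $2^n$ elements.

**Counting.** A seed that occurs at $c\ge1$ leaves belongs to $K$ at exactly $c-1$ internal nodes. Therefore

$$\sum_r|S_r|\ge2^n+\sum_{i=0}^{n-1}2^i\,2^{n-i-1}=2^n\Big(1+\frac n2\Big).$$

This contradicts the choice of $\pi$. ∎

### C.4 Proof of Theorem 3: lower bound

Suppose that (4) holds with $\varepsilon=N^{-1/2-\gamma}$, $L=N^\beta$ and all $|S_r|\le k$. We may assume $1\le k\le\log_2N$. Write $Y=G(Z)$, and put

$$g_0=\lceil N^2\varepsilon^2\rceil,\qquad M=\lfloor N/(2g_0)\rfloor=\Theta(N^{2\gamma}).$$

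Consider the ranks $g_0,2g_0,\dots,Mg_0$. Suppose that the sets $S_r$ of $p\ge2$ of them form a sunflower with kernel $K$. We bound $p$.

**Selecting ranks.** Among the gaps between successive ranks of the sunflower, at least $(p-1)/(1+\log_2N)$ lie in one range $[g,2g)$ with $g\ge g_0$. Fix an integer $h$ with $\sqrt{2\pi(h-1)}\ge132e$. Taking the left endpoint of every $h$-th such gap gives ranks $s_1<\dots<s_n\le N/2$, where

$$n=\Big\lfloor\frac{p-1}{h(1+\log_2N)}\Big\rfloor,\qquad s_j-s_{j-1}-1\ge(h-1)g\quad(s_0=0).$$

Assume $n\ge1$, and put $\rho=\sqrt g/N\ge\varepsilon$.

**The kernel predicts these outputs.** Let $s$ be a selected rank and $s'$ the next rank of the sunflower. The variable $U_{s':N}-U_{s:N}$ has variance at most $2g/N^2$. If $c$ is its mean, (4) gives

$$\mathbb E|Y_{s'}-Y_s-c|\le(2+\sqrt2)\rho.$$

Let $Y_s^*$ be obtained by resampling the seeds in $S_s\setminus K$. The pair $(Y_s^*,Y_{s'})$ has the same law as $(Y_s,Y_{s'})$. With $\mu_s(Z_K)=\mathbb E[Y_s\mid Z_K]$, Jensen's inequality gives

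$$\mathbb E|Y_s-\mu_s(Z_K)|\le\mathbb E|Y_s-Y_s^*|\le2(2+\sqrt2)\rho.$$

Hence $\mathbb E|U_{s:N}-\mu_s(Z_K)|\le8\rho$.

By Markov's inequality, with probability at least $1/2$ we have both $|Z_K|\le2\sqrt k$ and $\sum_j|U_{s_j:N}-\mu_{s_j}(Z_K)|\le32n\rho$. Each $\mu_s$ is $L$-Lipschitz. Divide $[-2\sqrt k,2\sqrt k]^K$ into cubes of side at most $\rho/L$. It follows that, with probability at least $1/2$, the vector $(U_{s_j:N})_j$ lies in one of at most $(5\sqrt kLN)^k$ fixed $\ell_1$-balls of radius $33n\rho$. Each ball has volume $(66n\rho)^n/n!\le(66e\rho)^n$.

**The OS are more spread out.** Let $b_j=s_j-s_{j-1}-1$ for $j\le n$, and $b_{n+1}=N-s_n\ge N/2$. In terms of the spacings $x_1,\dots,x_{n+1}$, the density of $(U_{s_j:N})_j$ is

$$N!\prod_j\frac{x_j^{b_j}}{b_j!}=\frac{N!\,e^N}{N^{N-n}}\prod_j\frac{e^{-Nx_j}(Nx_j)^{b_j}}{b_j!}\le e\sqrt N\,N^n\prod_j(2\pi b_j)^{-1/2}\le\frac{2}{(132e\rho)^n},$$

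by Stirling's bounds. Thus $1/2\le2^{1-n}(5\sqrt kLN)^k$, and $n=\mathcal O(k\ln N)$.

Every sunflower therefore has at most $P=\mathcal O(\ln^3N)$ members. Pad each of the $M$ sets with private elements to size $k+1$, which makes them distinct. Fact 3 gives

$$M\le(k+1)!\,P^{k+1}\le\big(\mathcal O(\ln^4N)\big)^{k+1}.$$

Since $M=\Theta(N^{2\gamma})$, we obtain $k=\Omega(\ln N/\ln\ln N)$. ∎

### C.5 Proof of Theorem 3: upper bound

By Fact 4, it suffices to generate $(W(r/N))_r$ with expected error $\mathcal O(N^{-1/2})$ per coordinate. We then multiply by $N^{-1/2}$ and add $r/N$. Put $w=\lceil\log_2N\rceil$.

**A redundant expansion.** On the circle $\mathbb R/\mathbb Z$, take the Haar system and its translate by $1/3$. Each is an orthonormal basis of the functions with mean zero. A function of level $j\ge0$ is supported on a cell of length $2^{-j}$. For $\psi$ in either system, define $v_\psi\in\mathbb R^N$ by

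$$v_\psi(r)=2^{-1/2}\int_0^{r/N}\psi.$$

With i.i.d. standard Gaussians $\xi_\psi$, the sum $\sum_\psi\xi_\psi v_\psi$ has the law of $(W(r/N))_r$.

We claim that, for every $f\in L^2$ and every $j$,

$$\sum_{\text{level}(\psi)=j}\langle f,\psi\rangle^2\le18\sum_{\text{level}(\psi)>j}\langle f,\psi\rangle^2.\tag{9}$$

Write $f_I$ for the mean of $f$ on a cell $I$, and $V(I)=\int_I(f-f_I)^2$. Let $I_1,I_2$ be the halves of the support of $\psi$, each of length $\ell=2^{-j-1}$. Let $I'$ be the cell of length $\ell$ in the other grid that contains the midpoint of this support. It overlaps each half in length at least $\ell/3$. Hence

$$\tfrac\ell3\,(f_{I_i}-f_{I'})^2\le2V(I_i)+2V(I'),$$

and so

$$\langle f,\psi\rangle^2=\tfrac\ell2(f_{I_1}-f_{I_2})^2\le6V(I_1)+6V(I_2)+12V(I').$$

Each cell of length $\ell$ appears once as a half and at most once as $I'$. By Parseval's identity, the sum of $V$ over these cells is the sum on the right of (9). This proves the claim.

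Apply (9) to linear combinations of the functions $\mathbf 1_{[0,r/N]}$. It says that the covariance of the levels above $j$ dominates $\tau=1/18$ times the covariance of level $j$. In law, those levels therefore sum to

$$\sqrt\tau\sum_{\text{level}(\psi)=j}\xi'_\psi v_\psi+\Gamma_j,\tag{10}$$

where the $\xi'_\psi$ are fresh standard Gaussians and $\Gamma_j$ is an independent Gaussian vector.

**Coarse coefficients suffice.** Let $D$ take values $y\in w^{-1}\mathbb Z\cap[-w,w]$ with probabilities proportional to $e^{-y^2/2}$. For independent standard Gaussians $\xi,\xi'$, independent of $D$, and some absolute $c>0$,

$$d_{\mathrm{TV}}\big(D+\sqrt\tau\,\xi',\ \xi+\sqrt\tau\,\xi'\big)=\mathcal O(e^{-cw^2}).\tag{11}$$

To see this, let $\phi_v$ be the centered Gaussian density of variance $v$. Then

$$\phi_1(y)\,\phi_\tau(x-y)=\phi_{1+\tau}(x)\,\phi_{\tau/(1+\tau)}\Big(y-\frac{x}{1+\tau}\Big).$$

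By Poisson summation, $w^{-1}$ times the sum of the last factor over $y\in w^{-1}\mathbb Z$ is $1+\mathcal O(e^{-cw^2})$, uniformly in $x$. Truncating to $|y|\le w$ and normalizing changes the total variation by at most the same order. This proves (11).

Replace the coefficients $\xi_\psi$ by independent copies of $D$, one level at a time, for $j=0,1,\dots,w-1$. When level $j$ is replaced, all finer levels are still Gaussian, so (10) and (11) apply. There are fewer than $2^{w+1}$ replacements. They change the law of the sum by $\mathcal O(2^we^{-cw^2})$ in total variation, which is smaller than any power of $1/N$. All coordinates have bounded second moments, so a maximal coupling has expected error $o(1/N)$ per coordinate.

Now discard the levels $j\ge w$. The entry $v_\psi(r)$ vanishes unless the cell of $\psi$ contains $0$ or $r/N$. Each level thus contributes at most four nonzero terms to coordinate $r$, each with $v_\psi(r)^2\le2^{-j}$. The expected error from discarding is $\mathcal O(2^{-w/2})=\mathcal O(N^{-1/2})$.

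**Packing coefficients into seeds.** Divide the levels below $w$ into bands of at most $b=\lfloor\frac12\log_2w\rfloor$ consecutive levels, using $\lceil w/b\rceil$ bands. Within each system and band, group together the coefficients that lie under one cell of the band's first level. A group has fewer than $2^b\le\sqrt w$ coefficients. Its number of joint values is at most

$$Q=(2w^2+1)^{\sqrt w}=N^{o(1)}.$$

Give each group one uniform seed. Its coefficients are then step functions of this seed, bounded by $w$ and with at most $Q$ steps.

Replace each step function, extended by constants outside $[0,1]$, by its moving average over a window of length $N^{-2}/Q$. The result is continuous and piecewise linear, with slopes $N^{2+o(1)}$. It differs from the step function on a set of measure at most $N^{-2}$, so the added expected error is $\mathcal O(w^2/N^2)$ per coordinate.

Each output is now a constant plus $N^{-1/2}$ times a combination of $\mathcal O(w)$ univariate piecewise linear functions, with weights of modulus at most $1$. The generator is therefore a ReLU network with one hidden layer. Its Lipschitz constant is at most $N^{3/2+o(1)}\le N^\beta$, and its error is $\mathcal O(\ln N/N)\le N^{-1/2-\gamma}$ for large $N$. Each output uses at most two groups per system and band, so it reads at most

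$$4\lceil w/b\rceil=\mathcal O(\ln N/\ln\ln N)$$

seeds. ∎
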